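\documentclass[reqno,12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf E\,}
\newcommand{\Prob}{\mathbf P}
\newcommand{\R}{\mathbf R}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sine}{\mathrm{Sine}_1}

\begin{document}

\title[Symmetric random matrices in the Feller class]
{Delocalization and GOE statistics near zero for symmetric random
matrices in the Feller class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A$ be a symmetric $n\times n$ matrix whose entries on and above the
diagonal are independent copies of a fixed non-degenerate random variable.
Let $M(\tau)$ be Ess\'een's functional of this variable, and define $\tau_n$
by $nM(\tau_n)=1$. We assume only Feller's condition on $M$, which holds in
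the domain of attraction of every stable law. We prove that in a fixed
neighborhood of zero the eigenvectors of $A/\tau_n$ are completely
delocalized and the local eigenvalue statistics are those of the GOE. In
particular, the least singular value of $A$ is of order $\tau_n/n$ in
probability. Feller's condition is necessary for the density of states of
$A/\tau_n$ to remain bounded at zero.
\end{abstract}

\keywords{symmetric random matrices, least singular value, heavy tails,
Feller class, delocalization, universality}

\subjclass{Primary 60B20; secondary 60E07, 60E15}

\maketitle

\section{Introduction}

Let $X$ be a non-degenerate real random variable, and let $A=A_n$ be the
symmetric $n\times n$ matrix whose entries on and above the diagonal are
independent copies of $X$. We are interested in the spectrum of $A$ near
the origin, and first of all in $s_n(A)$, the smallest modulus of an
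eigenvalue. The distribution of $X$ does not depend on $n$. It need not be
symmetric or centered, it may be discrete, and its mean may fail to exist.

In place of the variance we use the functional of Ess\'een \cite{Es},
\begin{equation}\label{M}
M(\tau)=\E\min\big\{\widetilde X^2/\tau^2,1\big\},\qquad\tau>0,
\end{equation}
where a tilde denotes the difference of two independent copies of a random
variable. The function $M$ is continuous and decreases to zero, while
$\tau^2M(\tau)$ is non-decreasing. For large $n$ the equation
\begin{equation}\label{tau}
nM(\tau_n)=1
\end{equation}
has a unique solution, and $\tau_n^2\ge nM(1)$. Denote by
$\lambda_1,\ldots,\lambda_n$ the eigenvalues of $A/\tau_n$, and by
$\mathcal N(I)$ the number of them in a set $I$.

Our only assumption is that, for some positive $K$, $\gamma$ and $\tau_*$,
\begin{equation}\label{F}
M(r\tau)\le Kr^{-\gamma}M(\tau)\quad\hbox{for all }r\ge1,\ \tau\ge\tau_*.
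\end{equation}
Necessarily $\gamma\le2$, and $\gamma$ may be arbitrarily small. This is a
form of Feller's condition \cite{Fe} for the stochastic compactness of sums
of independent copies of $\widetilde X$. If $X$ is attracted to a stable law
of index $\alpha\in(0,2]$, then $M$ is regularly varying with index
$-\alpha$, and \eqref{F} holds for every $\gamma<\alpha$.

Unless otherwise stated, $c$ and $C$ denote positive constants depending
only on $K$ and $\gamma$. The relation $x\ll y$ means $x\le Cy$, and
$x\asymp y$ means $x\ll y\ll x$. The threshold implied by the words ``large
$n$'' may depend on the distribution of $X$. By $\Sine$ we denote the bulk
limit of the eigenvalues of the Gaussian orthogonal ensemble (GOE),
normalized to have intensity one.
\medskip

Vershynin \cite{Ve} obtained the correct order of the lower bound for
$s_n(A)$ for entries with four moments. For subgaussian entries he proved the
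following statement with $\varepsilon^{1/9}$ and $2\exp(-n^c)$ in place of
$\varepsilon$ and $e^{-cn}$. The final form is due to Campos, Jenssen,
Michelen and Sahasrabudhe \cite{CJMS}.

\begin{proposition}\label{pV}
Let $X$ be subgaussian, with mean zero and variance one. Then
$\Prob\{s_n(A)\le\varepsilon n^{-1/2}\}\le C\varepsilon+e^{-cn}$ for all
$\varepsilon\ge0$, where $c$ and $C$ depend on the subgaussian moment of $X$.
\end{proposition}

Vershynin's proof rests on an estimate in the Littlewood--Offord problem.
Eliseeva, G\"otze and Zaitsev \cite{EGZ} showed that this estimate needs no
moments and that the distribution of $X$ enters it only through $M$.
Equation \eqref{tau} is the equation $L^2M(\tau_0)=1$ of their Theorem~2
with $L^2=n$. This raises the question whether $M$ also governs the matrix
problem for which the estimate was designed.

Without moments, exact singularity is exponentially unlikely (Liang, Yu and
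Yu \cite{LYY}), but this does not determine the size of $s_n(A)$. Bulk
universality holds under $2+\varepsilon$ moments (Aggarwal \cite{Ag}).
Matrices with stable tails have been studied in
\cite{CB,BAG,BCC,BG1,BG2,ABL}. The result closest to ours is that of
Aggarwal, Lopatto and Yau \cite{ALY}, which builds on the work of Bordenave
and Guionnet \cite{BG2}.

\begin{proposition}\label{pALY}
There is a countable set $\mathcal A\subset(0,2)$ with the following
property. Let $\alpha\in(0,2)\setminus\mathcal A$. Let $X$ be symmetric,
with tails of order $x^{-\alpha}$, and suppose that it is the sum of a
symmetric $\alpha$-stable variable and a symmetric variable of finite
variance. Then, at all sufficiently small energies, the eigenvectors of
$n^{-1/\alpha}A$ are completely delocalized and the local eigenvalue
statistics are those of the GOE.
\end{proposition}

For $1<\alpha<2$ the same is proved in \cite{ALY} at every non-zero energy.
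The set $\mathcal A$ is not explicit. It accounts for those $\alpha$ for
which the linearization of a fixed point equation might fail to be
invertible. An exceptional set appears also in the non-symmetric analogue
due to Louvaris \cite{Lo}.
\medskip

Our main results are the following two theorems.

\begin{theorem}\label{t1}
Assume \eqref{F}. There exist $E_0>0$ and $C$, depending only on $K$ and
$\gamma$, such that for large $n$ the following statements hold with
probability at least $1-\exp(-\log^2n)$.

{\rm(a)} For every interval $I\subset[-E_0,E_0]$ of length
$|I|\ge(\log n)^C/n$,
$$
C^{-1}n\,|I|\le\mathcal N(I)\le Cn\,|I|.
$$

{\rm(b)} Every unit eigenvector $u$ of $A/\tau_n$ with eigenvalue in
$[-E_0,E_0]$ satisfies
$$
\max_j|u_j|\le(\log n)^C/\sqrt n.
$$
\end{theorem}

We define the mean density of eigenvalues at the energy $E$ by
$$
\varrho_n(E)=\tfrac12\,\E\mathcal N\big([E-1/n,E+1/n]\big).
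$$

\begin{theorem}\label{t2}
Assume \eqref{F}, and let $E_n$ be any sequence in $[-E_0,E_0]$. Then
$\varrho_n(E_n)\asymp1$ for large $n$, and the point process
$$
\big\{\,n\,\varrho_n(E_n)\,(\lambda_j-E_n):\ j=1,\ldots,n\,\big\}
$$
converges in distribution to $\Sine$. If, moreover, $M$ is regularly varying
with index $-\alpha$, $0<\alpha\le2$, and $E_n\to0$, then
\begin{equation}\label{kappa}
\varrho_n(E_n)\to\frac{\Gamma(1+2/\alpha)}{\pi}\,
\Big(\frac{2\,\Gamma(1+\alpha/2)}{\Gamma(2-\alpha/2)}\Big)^{1/\alpha}.
\end{equation}
\end{theorem}

\begin{corollary}\label{c1}
Assume \eqref{F}. Then $n\varrho_n(0)\,s_n(A)/\tau_n$ converges in
distribution to the distance from the origin to $\Sine$. In particular, for
every $\varepsilon>0$,
$$
\limsup_{n\to\infty}\Prob\big\{s_n(A)\le\varepsilon\,\tau_n/n\big\}
\ll\varepsilon,
$$
and the sequence $n\,s_n(A)/\tau_n$ is tight.
\end{corollary}

To obtain Corollary \ref{c1}, take $E_n=0$ and note that $\Sine$ is almost
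surely non-empty and has on average $2x$ points in $[-x,x]$.

Condition \eqref{F} cannot be weakened in Theorem \ref{t1}.

\begin{theorem}\label{t3}
Suppose that \eqref{F} holds for no choice of $K$, $\gamma$ and $\tau_*$.
Then there is a sequence of values of $n$ along which, for every
$\varepsilon>0$,
$$
\liminf\ n^{-1}\,\E\mathcal N\big([-\varepsilon,\varepsilon]\big)\ge e^{-17}.
$$
\end{theorem}

Let us compare these results with the earlier ones. At small energies,
Theorems \ref{t1} and \ref{t2} remove the exceptional set from
Proposition~\ref{pALY}. They also dispense with symmetry and with closeness
to a stable law. They say nothing about energies outside $[-E_0,E_0]$, where
localization does occur for small $\alpha$, see \cite{BG1,ABL}.
Corollary~\ref{c1} has the linear dependence on $\varepsilon$ of
Proposition~\ref{pV}. However, it is an asymptotic statement for fixed
$\varepsilon$, and we do not obtain an exponentially small remainder.

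Here are three examples. If $X$ has a finite variance $v$, then
$\tau_n\sim\sqrt{2vn}$, and \eqref{kappa} gives the value $\sqrt2/\pi$ of the
corresponding semicircle density. If $X$ is $\alpha$-stable, with any
skewness, then $s_n(A)$ is of order $n^{1/\alpha-1}$. Finally, let
$\Prob\{X=2^j\}=2^{-j}$, $j=1,2,\ldots$ This lattice distribution has
infinite mean and belongs to no domain of attraction. Here $M(\tau)$ is of
order $1/\tau$, so that $s_n(A)$ is of order one and the eigenvalues near
zero have GOE statistics.
\medskip

The proof has two new ingredients. Lemma \ref{lfix} shows that at zero
energy every non-real solution of the distributional equation for a diagonal
resolvent entry is purely imaginary and of order one. By compactness this
replaces the analysis of the linearized equation. The second ingredient,
used in Proposition~\ref{ploc}, is to read the same sum once as a forward
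and once as a backward martingale. This yields the equation for the matrix
itself at imaginary parts down to $(\log n)^C/n$.

The other ideas are known. The distributional equation comes from
\cite{CB,BAG,BCC,Ju}. The combination of compactness with the case of
equality in a convexity inequality is in the spirit of Aizenman, Sims and
Warzel \cite{ASW}; see also Froese, Hasler and Spitzer \cite{FHS}. The
Gaussian linearization in Lemma \ref{lsb} is taken from \cite{BG1,ALY}, and
we combine it with the estimate of characteristic functions by
symmetrization used in \cite{Es,EGZ}. Theorem \ref{t2} is deduced from a
theorem of Landon, Sosoe and Yau \cite{LSY}. As in \cite{ALY}, a Gaussian
component is extracted from the small entries. We then use moment matching
\cite{TV} and the interpolation of \cite{KY}.

\section{Proofs}

Until the proof of Theorem \ref{t3} we assume \eqref{F} and take $n$ large.
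Put
$$
L=\log n,\qquad\Lambda=L^{6/\gamma},\qquad\ell=L^{50/\gamma}.
$$
Let $B$ be a real symmetric matrix and $z=E+i\eta$, $\eta>0$. We write
$G_B=(B-z)^{-1}$. Let $\rho_B$ be the empirical distribution of the diagonal
entries of $G_B$, and let $m_B(z)$ be its mean. Set
$$
\Theta(\rho)=\int\min\{\im g,1\}\,\rho(dg).
$$
By $\|\rho-\rho'\|$ we denote the Kantorovich distance, that is, the
supremum of $\int f\,d(\rho-\rho')$ over real $1$-Lipschitz functions $f$.

Let $B$ have order $n$. Suppose that $B'$ is obtained from $B$ by adding a
symmetric matrix of rank at most $k\le n/2$ and deleting at most $k$ rows
together with the corresponding columns. Then
\begin{equation}\label{rank}
\|\rho_B-\rho_{B'}\|\ll k/(n\eta).
\end{equation}
Indeed, a perturbation of rank $k$ changes the resolvent by a matrix of rank
at most $k$ and norm at most $2/\eta$. The moduli of the diagonal entries of
such a matrix sum to at most $2k/\eta$. To treat a deletion, first replace
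the rows and columns by zeros, and then use that all resolvent entries are
bounded by $1/\eta$.

If $B$ is bordered by a column $x$ and a diagonal entry $h$, then by Schur's
formula the new diagonal entry $g$ of the resolvent satisfies
\begin{equation}\label{schur}
g=\big(h-z-x^TG_Bx\big)^{-1},\qquad|g|\le\big(x^T(\im G_B)\,x\big)^{-1}.
\end{equation}

We need the following special case of \cite[Theorem 2.2]{LSY}. In it, $Z$ is
a GOE matrix, with variance $1/n$ off the diagonal and $2/n$ on it.

\begin{proposition}\label{pLSY}
Let $n^{-1/2}\le t\le n^{-2/5}$. Let $V=V_n$ be non-random real symmetric
matrices such that, for some $C$ independent of $n$, we have $\|V\|\le n^C$
and
$$
C^{-1}\le\im m_V(E+i\eta)\le C\quad\hbox{for }|E|\le n^{-1/10},\
n^{-3/4}\le\eta\le10.
$$
Let $w(z)$ be the unique solution of $w=m_V(z+tw)$ in the upper half-plane,
and put $\varrho_V=\pi^{-1}\lim_{\eta\downarrow0}\im w(i\eta)$. Then the
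correlation functions of the eigenvalues of $n\varrho_V(V+\sqrt t\,Z)$,
integrated against smooth compactly supported functions, converge to those
of $\Sine$.
\end{proposition}

The resolvent estimates will be needed for some perturbations of $A/\tau_n$
as well. We call a symmetric random matrix $H$ of order $n$
\emph{admissible} if it satisfies the following conditions. The entries on
and above the diagonal are independent. Those above the diagonal are copies
of a variable $\xi$. Those on the diagonal are copies of a variable $h$
which can be coupled with $\xi$ so that $\E(h-\xi)^2\le1/n$. Finally, the
function $N(s)=n\,\E\min\{s^2\widetilde\xi^{\,2},1\}$ satisfies
\begin{equation}\label{adm}
\tfrac12\le N(1)\le2,\qquad N(s/r)\le2Kr^{-\gamma}N(s)
\quad\hbox{for }r\ge1,\ 0<s\le n^{1/10}.
\end{equation}
For $A/\tau_n$ we have $N(s)=nM(\tau_n/s)$, and \eqref{adm} holds even for
all $s\le\tau_n/\tau_*$. Thus $A/\tau_n$ is admissible.

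Let $r_0=(4K)^{1/\gamma}$ and $0<s\le n^{1/10}/r_0$. Then
$n\Prob\{|\widetilde\xi|>1/s\}\le N(s)\le N(r_0s)/2$. Hence the event
$|\widetilde\xi|\le1/s$ contributes at least one half of $N(r_0s)$, and
\begin{equation}\label{var}
ns^2\,\E\big(\widetilde\xi^{\,2};\,|\widetilde\xi|\le1/s\big)\gg N(s)
\gg\min\{s^2,s^\gamma\}.
\end{equation}
For $A/\tau_n$ this is true for all $s\le\tau_n/(r_0\tau_*)$. It follows
that the characteristic function $\widehat F$ of $\xi$ satisfies, for
$|s|\le n^{1/10}/r_0$,
\begin{equation}\label{cf}
|\widehat F(s)|\le\exp\Big(-\frac12\,\E\big(1-\cos s\widetilde\xi\,\big)\Big)
\le\exp\Big(-\frac cn\,\min\{s^2,|s|^\gamma\}\Big).
\end{equation}

Next we center the entries. Let $b$ be a median of $\xi$, so that
\begin{equation}\label{sym}
\Prob\{|\xi-b|>y\}\le2\,\Prob\{|\widetilde\xi|>y\},\qquad y>0.
\end{equation}
Put $a=b+\E(\xi-b;\,|\xi-b|\le1)$ and $\xi_\circ=\xi-a$. By \eqref{adm} and
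\eqref{sym}, we have $(a-b)^2\ll1/n$ and $\Prob\{|\xi-b|>1/2\}\ll1/n$.
Therefore
\begin{equation}\label{cent}
n\,\E\min\{s^2\xi_\circ^2,1\}\ll s^\gamma\ \hbox{ for }0<s\le1,\qquad
n\,\big|\E(\xi_\circ;\,|\xi_\circ|\le1)\big|\ll1.
\end{equation}
Let $H^\circ$ be obtained by subtracting $a$ from every entry of $H$. This
is a perturbation of rank one. The diagonal entries of $H^\circ$ tend to
zero in probability as $n\to\infty$.

Consider any sequence of admissible ensembles with $n\to\infty$. By
\eqref{cent}, the measures $n\min\{x,1\}\,\Prob\{\xi_\circ^2\in dx\}$ on
$[0,\infty)$ are bounded and tight. Along a subsequence they converge weakly
to a measure $\sigma^2\delta_0+\min\{x,1\}\,\nu(dx)$, where $\nu$ is
concentrated on $(0,\infty)$. We then call $(\sigma,\nu)$ a \emph{limit
pair}, and put
$$
\phi(u)=\sigma^2u+\int(1-e^{-ux})\,\nu(dx)
=\lim n\,\E\big(1-e^{-u\xi_\circ^2}\big).
$$
By \eqref{cent}, $|1-\E e^{is\xi_\circ}|\ll(1+s^2)/n$. We average the
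identity
$$
\E(1-\cos s\widetilde\xi\,)=2\,\E(1-\cos s\xi_\circ)-|1-\E e^{is\xi_\circ}|^2
$$
over a centered Gaussian $s$ of variance $2u$ and obtain
\begin{equation}\label{phisym}
2\,\phi(u)=\lim n\,\E\big(1-e^{-u\widetilde\xi^{\,2}}\big).
\end{equation}
Since $1-e^{-y}\asymp\min\{y,1\}$, condition \eqref{adm} gives
\begin{equation}\label{phi}
\phi(1)\asymp1,\qquad\phi(ru)\gg r^{\gamma/2}\phi(u)\quad
\hbox{for all }r\ge1,\ u>0.
\end{equation}
In particular, $\phi$ is unbounded, so that $\sigma>0$ or $\nu$ is infinite.

For an integrable complex random variable $g$, define
$$
S[g]=\sigma^2\,\E g+\sum_jx_j\,g_j,
$$
where $\{x_j\}$ is a Poisson process with intensity $\nu$ and the marks
$g_j$ are independent copies of $g$. When $S$ is applied to several
functions of $g$, the same points and marks are used. For $p\ge0$ we have
\begin{equation}\label{lap}
\E e^{-uS[p]}=\exp\big(-\E\phi(up)\big).
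\end{equation}
Let $\eta\ge0$ and $\eta+\E p>0$. By \eqref{phi} and \eqref{lap},
\begin{equation}\label{inv}
\E\frac1{\eta+S[p]}=\int_0^\infty\exp\big(-u\eta-\E\phi(up)\big)\,du<\infty.
\end{equation}

\begin{lemma}\label{lfix}
There is $\theta>0$, depending only on $K$ and $\gamma$, with the following
property. Let $(\sigma,\nu)$ be a limit pair and $0\le\eta\le1$. Let $g$ be
an integrable random variable such that $\im g\ge0$, $\eta+\E\im g>0$ and
\begin{equation}\label{rde}
g\ \stackrel d=\ -\frac1{i\eta+S[g]}.
\end{equation}
Then $\re g=0$ almost surely, and $\E\min\{\im g,1\}\ge4\theta$.
\end{lemma}

\emph{Proof.} We begin with an identity. The function
$$
\psi(y)=\sigma^2y+\int\frac{xy}{1+xy}\,\nu(dx),\qquad y\ge0,
$$
is strictly increasing. Let $y>0$ be any integrable random variable, and let
$y^*$ be independent of $y$ and distributed as $1/(\eta+S[y])$. Divide each
term of the sum $\eta+S[y]$ by the whole sum and take expectations. Mecke's
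formula for the Poisson process gives
\begin{equation}\label{mecke}
\eta\,\E y^*+\E\psi(y\,y^*)=1.
\end{equation}

Put $p=\im g$, $W=i\eta+S[g]$ and $g'=-1/W$. By \eqref{inv},
$\im W=\eta+S[p]>0$ almost surely. Hence $p>0$ almost surely, by
\eqref{rde}. Put $q=|g|^2/p$, and define $p'$ and $q'$ in the same way from
$g'$. Then
$$
p'=\frac{\eta+S[p]}{|W|^2},\qquad q'=\frac1{\eta+S[p]},\qquad p'\le q'.
$$
In particular, $q$ is integrable by \eqref{inv}. Since $|g|=\sqrt{pq}$, the
triangle and Cauchy--Schwarz inequalities yield
\begin{equation}\label{cs}
|W|^2\le\big(\eta+S[\,|g|\,]\big)^2\le\big(\eta+S[p]\big)\big(\eta+S[q]\big).
\end{equation}
Thus $p'\ge p''$, where $p''=1/(\eta+S[q])$.

Let $q_1$ be a copy of $q$ independent of all these variables. We apply
\eqref{mecke} first with $y=q$ and then with $y=p$:
$$
1=\eta\,\E p''+\E\psi(q_1p'')\le\eta\,\E q'+\E\psi(q_1p')=1.
$$
As $\psi$ is strictly increasing, $p'=p''$ almost surely. So both
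inequalities in \eqref{cs} are almost surely equalities.

Equality in the triangle inequality forces the argument of $g$ to be a
constant $\vartheta\in(0,\pi)$. Indeed, if $\sigma>0$, it gives
$|\E g|=\E|g|$. If $\nu$ is infinite, it shows that two independent copies
of $g$ almost surely have the same argument. It also shows that $W$ has
argument $\vartheta$. Then $g'$ has argument $\pi-\vartheta$, and therefore
$\vartheta=\pi/2$.

We have proved that $g=ip$, where $p$ is distributed as $1/(\eta+S[p])$. If
$\E\phi(p)\ge1$, then \eqref{phi} and \eqref{inv} imply $\E p\ll1$, and by
concavity $\E\phi(p)\le\phi(1)(1+\E p)\ll1$. Thus $\E\phi(p)\ll1$ in all
cases. By \eqref{lap},
$$
\E\min\{p,1\}\ge\E e^{-1/p}=\exp\big(-\eta-\E\phi(p)\big)\gg1.
\qquad\square
$$
\medskip

The number $\theta$ is fixed from now on.

\begin{lemma}\label{lsb}
Let $B$ be a non-random symmetric matrix of order $d\in[n/2,n]$ such that,
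at the point $z=E+i\eta$,
\begin{equation}\label{star}
\Theta(\rho_B)\ge\theta/2,\qquad\int|g|\,\rho_B(dg)\le L.
\end{equation}
Let $\xi$ satisfy \eqref{adm}. Let $x\in\R^d$ have independent coordinates
which, with at most one exception, are distributed as $\xi$ up to a
non-random shift. Then, for $1\le u\le n^{1/10}$,
$$
\Prob\big\{x^T(\im G_B)\,x\le1/u\big\}\ll\exp(-cu^{\gamma/2})+\exp(-cn\eta).
$$
\end{lemma}

\emph{Proof.} The matrix $T=\im G_B$ is positive definite, and
$\|T\|\le1/\eta$. Let $\zeta$ be a centered Gaussian vector with covariance
$T$, independent of $x$. The probability in question does not exceed
\begin{equation}\label{lin}
e\,\E e^{-u\,x^TTx}=e\,\E e^{i\sqrt{2u}\,\zeta^Tx}
\le e\,\E\prod_j\big|\widehat F(\sqrt{2u}\,\zeta_j)\big|,
\end{equation}
where the exceptional index is omitted from the product.

Choose $\chi:\R\to[0,1]$, with Lipschitz constant at most $20/\theta$, equal
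to one for $\theta/10\le|s|\le n^{1/50}$ and to zero outside the set
$J=\{s:\theta/20\le|s|\le2n^{1/50}\}$. By \eqref{star}, at least $cn$
indices satisfy $\theta/4\le T_{jj}\le n^{1/50}$. For these indices
$\E\chi(\zeta_j)\ge1/2$. Thus $n^{-1}\sum_j\chi(\zeta_j)$ has mean $\gg1$.
As a function of the standard Gaussian vector $T^{-1/2}\zeta$, it has
Lipschitz constant $\ll(n\eta)^{-1/2}$. By Gaussian concentration, outside
an event of probability $\exp(-cn\eta)$ at least $cn$ coordinates of $\zeta$
lie in $J$. In that case the product in \eqref{lin} is at most
$\exp(-cu^{\gamma/2})$, by \eqref{cf}. $\square$
\medskip

For a non-random $B$, let $\pi_B$ be the distribution of the variable $g$ in
\eqref{schur} when $x$ and $h$ consist of independent entries distributed as
those of $H^\circ$.

\begin{lemma}\label{lstep}
Consider a sequence of admissible ensembles with limit pair $(\sigma,\nu)$.
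Let $z\to i\eta_0$, $0\le\eta_0\le1$, in such a way that $n\im z\to\infty$.
Let $B$ be non-random symmetric matrices of order $d\sim n$. Suppose that
$\rho_B$ converges in the Kantorovich distance to the law of an integrable
variable $g$ with $\eta_0+\E\im g>0$. Then $\pi_B$ converges weakly to the
law of $-1/(i\eta_0+S[g])$.
\end{lemma}

\emph{Proof.} Write $\eta=\im z$ and $G=G_B$. Let $G'$ be the matrix $G$
with its diagonal replaced by zeros. Then $\|G'\|\le2/\eta$ and
$$
\sum_{j,k}|G'_{jk}|^2\le\eta^{-1}\tr\im G=O(n/\eta).
$$
Fix $R>1$. By \eqref{cent}, with probability $1-O(R^{-\gamma})$ all
$|x_j|\le R$. Write $x_j\mathbf 1\{|x_j|\le R\}=\mu+y_j$ with $\E y_j=0$.
Then $|\mu|$ and $\E y_j^2$ are $O_R(1/n)$. Denoting by $\mathbf e$ the
vector of ones, we obtain
$$
\E|y^TG'y|^2+\big(\E|\mu\,\mathbf e^TG'y|^2\big)^{1/2}
+|\mu^2\mathbf e^TG'\mathbf e|=O_R\big(1/(n\eta)\big).
$$
Hence $x^TG'x\to0$ in probability.

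The functions $\chi_n(s)=n\,\E(e^{is\xi_\circ^2}-1)$ are bounded in modulus
by $C(1+|s|)$. They converge, locally uniformly, to
$\chi(s)=i\sigma^2s+\int(e^{isx}-1)\,\nu(dx)$. Let $l$ be a real linear form
on $\mathbf C$. Since $\max_j|G_{jj}|\le1/\eta=o(n)$, and since $|g|$ is
uniformly integrable under $\rho_B$,
$$
\E\exp\Big(i\sum_jx_j^2\,l(G_{jj})\Big)
=\prod_j\Big(1+\frac{\chi_n(l(G_{jj}))}n\Big)
\to\exp\big(\E\chi(l(g))\big).
$$
The limit equals $\E e^{il(S[g])}$. So $z-h+x^TGx$ converges in distribution
to $i\eta_0+S[g]$, which is almost surely non-zero by \eqref{inv}. $\square$
\medskip

\begin{proposition}\label{ploc}
There is $E_0>0$, depending only on $K$ and $\gamma$, such that the
following holds in the domain
$$
\mathcal D=\{E+i\eta:\ |E|\le2E_0,\ \ell/n\le\eta\le1\}.
$$
For every admissible $H$ of large order there is an event $\Omega$ with
$\Prob(\Omega)\ge1-e^{-cL^3}$ and with the following properties.

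{\rm(i)} On $\Omega$ we have $\im m_H(z)\gg1$ and $|m_H(z)|\ll1$ for all
$z\in\mathcal D$.

{\rm(ii)} Take a sequence of admissible ensembles with limit pair
$(\sigma,\nu)$, any realizations in $\Omega$, and any points
$z\in\mathcal D$ tending to zero. Then the measures $\rho_H$ are relatively
compact in the Kantorovich distance. Each limit point is the law of a
solution of \eqref{rde} with $\eta=0$ and $\E\im g>0$.

{\rm(iii)} Let $H'$ be either $H$, or $H$ with one given entry and its
symmetric counterpart set equal to a given real number. With probability at
least $1-e^{-cL^3}$ we have $\max_j|(G_{H'})_{jj}|\le2\Lambda$ for all
$z\in\mathcal D$.
\end{proposition}

\emph{Proof.} Let $H_d$ be the upper left $d\times d$ corner of $H^\circ$.
Put
$$
k=\lceil L^5\Lambda^4\rceil,\qquad\rho=\rho_{H^\circ},\qquad
\overline\pi=\frac1k\sum_{d=n-k+1}^n\pi_{H_{d-1}}.
$$
For $\eta\ge\ell/n$, inequality \eqref{rank} gives
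\begin{equation}\label{close}
\|\rho_{H_d}-\rho\|\ll k/\ell\ll L^{-5}\Lambda^{-1},\qquad n-k\le d\le n.
\end{equation}
Let $f_0(g)=\min\{|g|,\Lambda\}^2$. Fix a sequence $f_1,f_2,\ldots$ of
$1$-Lipschitz functions from $\mathbf C$ to $[0,1]$ which separates
probability measures.

Let $f$ be one of $f_0,f_1,\ldots$, and put $Y_d=f((G_{H_d})_{dd})$. By
\eqref{schur},
$$
\E(Y_d\mid H_{d-1})=\int f\,d\pi_{H_{d-1}}.
$$
On the other hand, let $\mathcal G_d$ be the $\sigma$-algebra of events
depending on $H^\circ$ which are invariant under simultaneous permutations
of the first $d$ rows and columns. These $\sigma$-algebras decrease in $d$,
and $Y_d$ is $\mathcal G_{d-1}$-measurable. The law of $H^\circ$ is
invariant under such permutations, so that
$$
\E(Y_d\mid\mathcal G_d)=\int f\,d\rho_{H_d}.
$$
We apply the Azuma--Hoeffding inequality to $k^{-1}\sum_{d>n-k}Y_d$ twice,
once for increasing $d$ and once for decreasing $d$. The differences are
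bounded by $\Lambda^2$, and $f$ is $2\Lambda$-Lipschitz. Together with
\eqref{close}, this shows that
\begin{equation}\label{sc}
\Big|\int f\,d\rho-\int f\,d\overline\pi\Big|\le3/L
\end{equation}
with probability at least $1-4e^{-L^3/2}$.

Take a rectangular grid with $O(n^8)$ points and mesh at most $n^{-4}$ in
the rectangle $|E|\le1$, $\ell/n\le\eta\le1$, with its top row on the line
$\eta=1$. Let $\Omega$ be the event that the following two statements hold
at every grid point. First, \eqref{sc} holds for $f_0,\ldots,f_n$. Second,
$|(G_{H^\circ})_{jj}|\le\Lambda$ for every $j$ such that $H^\circ$ with the
$j$-th row and column deleted satisfies \eqref{star}. The probability that
the second statement fails is bounded by conditioning on this minor and
using \eqref{schur} and Lemma \ref{lsb} with $u=\Lambda$. Thus
$\Prob(\Omega)\ge1-e^{-cL^3}$.

Fix a realization in $\Omega$. Call a grid point \emph{good} if either
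$\eta=1$, or
$$
\Theta(\rho)\ge\theta\quad\hbox{and}\quad\int|g|\,d\rho\le L/2.
$$
At every good point
\begin{equation}\label{second}
\int|g|^2\,d\rho\ll1.
\end{equation}
This is trivial for $\eta=1$. In the other case all minors mentioned above
satisfy \eqref{star}, by \eqref{rank}. Hence
$\int|g|^2d\rho=\int f_0\,d\rho$. Moreover, $\int f_0\,d\overline\pi\ll1$ by
\eqref{schur} and Lemma \ref{lsb}. It remains to use \eqref{sc}.

We claim that there exist $E_0\in(0,1/3)$ and $n_0$, depending only on $K$
and $\gamma$, such that for $n\ge n_0$
\begin{equation}\label{gain}
\Theta(\rho)\ge2\theta\quad\hbox{at every good point with }|E|\le3E_0.
\end{equation}
Otherwise there are admissible ensembles with $n\to\infty$, realizations in
$\Omega$, and good points $z$ with $\re z\to0$ and $\Theta(\rho)<2\theta$.
Pass to a subsequence along which there is a limit pair, $z\to i\eta_0$, and
$\rho$ converges in the Kantorovich distance to the law of some $g$. The
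last is possible by \eqref{second}. As the points are good,
$\eta_0+\E\im g>0$. By \eqref{close}, Lemma \ref{lstep} applies to
$B=H_{d-1}$ for any choice of $d=d(n)\in(n-k,n]$. Hence $\overline\pi$
converges weakly to the law of $-1/(i\eta_0+S[g])$. By \eqref{sc}, $g$
satisfies \eqref{rde}. Lemma \ref{lfix} now gives
$\lim\Theta(\rho)\ge4\theta$, a contradiction.

Resolvent entries are $n^2$-Lipschitz functions of $z$ in our rectangle. So,
by \eqref{second} and \eqref{gain}, the grid point immediately below a good
point with $|E|\le3E_0$ is again good. Consequently, all grid points with
$|E|\le3E_0$ are good and satisfy \eqref{second} and \eqref{gain}. The
Lipschitz bound and \eqref{rank} now give (i). Statement (ii) follows from
the passage to the limit just described, applied at the nearest grid points.

To prove (iii), delete the $j$-th row and column of $H'$. The resulting
minor is independent of the deleted column. On $\Omega$ it satisfies
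\eqref{star} at all grid points with $|E|\le3E_0$, by \eqref{rank}. We apply
\eqref{schur} and Lemma \ref{lsb} with $u=\Lambda$ conditionally on this
minor, take the union over $j$ and over the grid, and use the Lipschitz
bound once more. $\square$
\medskip

\emph{Proof of Theorem \ref{t1}.} We apply Proposition \ref{ploc} to
$H=A/\tau_n$. Let $I$ have center $E$ and length $2y$. Then
$\mathcal N(I)\le2ny\,\im m_H(E+iy)\ll ny$. For $R\ge1$ and
$\eta=y/R\ge\ell/n$, we separate the eigenvalues in $I$ from the others and
get
$$
1\ll\im m_H(E+i\eta)\le\frac{\mathcal N(I)}{n\eta}
+\frac2R\,\im m_H(E+iy).
$$
Taking for $R$ a large constant, we obtain (a). If $u$ is a unit eigenvector
with eigenvalue $\lambda\in[-E_0,E_0]$, then (iii) at the point
$z=\lambda+i\ell/n$ gives
$$
u_j^2\le(\ell/n)\,\im(G_H)_{jj}\le2\ell\Lambda/n.
$$
This proves (b). $\square$
\medskip

\emph{Proof of Theorem \ref{t2}.} Let $H=A/\tau_n$ and $\xi=X/\tau_n$, and
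let $b$ be a median of $\xi$. Put
$$
\delta=\gamma/30\le1/15,\qquad t=n^{-1/2+\delta},\qquad\omega=t/n,\qquad
\Delta=n^{-1/4-\delta}.
$$

We first remove variance $\omega$ from the small values of $\xi$ without
changing their first and third moments. Let $p_0=\Prob\{|\xi-b|\le\Delta\}$.
Let $\mu$ and $v$ be the conditional mean and variance of $\xi$ given this
event. Put $y=N(2/\Delta)/n$. Then $y\le4/(n\Delta^2)\to0$, and
$\Prob\{|\xi-b|>\Delta/2\}\le2y$ by \eqref{sym}. In particular, $p_0\to1$.
If two copies of $\xi$ differ by at most $\Delta/2$ and one of them lies
outside $[b-\Delta,b+\Delta]$, then both lie outside
$[b-\Delta/2,b+\Delta/2]$. Since $2/\Delta=o(\tau_n)$, inequality
\eqref{var} is applicable with $s=2/\Delta$ and yields
$$
2vp_0^2\ge\E\big(\widetilde\xi^{\,2};\,|\widetilde\xi|\le\Delta/2\big)
-\Delta^2y^2\gg\Delta^2y\gg\Delta^{2-\gamma}/n.
$$
As $\Delta^{2-\gamma}/t\ge n^{\gamma/4-3\delta}\to\infty$, the number
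$q_0=2\omega/(p_0v)$ is less than one.

Toss an independent coin with probability of success $q_0$. If it succeeds
and $|\xi-b|\le\Delta$, put
$$
\xi'=\mu+2\beta\,(\xi-\mu),
$$
where $\beta$ is an independent Bernoulli variable with mean $1/8$.
Otherwise put $\xi'=\xi$. Note that $\E(2\beta)^2=1/2$, $\E(2\beta)^3=1$ and
$\E(\xi'-\xi)^2=p_0q_0v=2\omega$.

Let $V$ be the symmetric matrix with independent copies of $\xi'$ above the
diagonal and of $\xi$ on it, and let $Z$ be an independent GOE matrix. For
$0\le u\le1$, let $H^u$ be the symmetric matrix with independent entries,
each distributed as the corresponding entry of $V+\sqrt t\,Z$ with
probability $u$, and as $\xi$ otherwise. Every entry of $V$ and of $H^u$ can
be coupled with $\xi$ with mean square difference at most $3\omega$. By
Minkowski's inequality, the function $N'$ of any of these ensembles
satisfies
$$
\big|\sqrt{N'(s)}-\sqrt{N(s)}\big|\le s\sqrt{6t}.
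$$
Since $N(s)\ge\min\{s^2,1\}$, we have $N'(s)/N(s)\to1$ uniformly in $u$ and
in $s\le n^{1/10}$. Hence $V$ and all $H^u$ are admissible.
\smallskip

Next we find the local statistics of $V+\sqrt t\,Z$. By Proposition
\ref{ploc}, on the event $\Omega$ for $V$ the function $m_V$ maps
$\mathcal D$ into a fixed set
$\mathcal K=\{w:\im w\ge c_1,\ |w|\le C_1\}$. Let
$\mathcal U=\{w:\im w>c_1/2,\ |w|<2C_1\}$. By the Schwarz--Pick lemma, every
holomorphic map $\mathcal U\to\mathcal K$ contracts the hyperbolic metric of
$\mathcal U$ by a fixed factor less than one. Such a map has a unique fixed
point, and the fixed points of two such maps $f_1,f_2$ are at distance
$\ll\sup_{\mathcal K}|f_1-f_2|$. We apply this to the maps
$w\mapsto m_V(E_n+i\eta+tw)$, $0\le\eta\le1/2$. It follows that the density
in Proposition \ref{pLSY}, for the matrix $V-E_n$, equals $\pi^{-1}\im w_V$,
where
\begin{equation}\label{wV}
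w_V=m_V(E_n+t\,w_V),\qquad w_V\in\mathcal K.
\end{equation}

Changing one row and the corresponding column of $V$ changes $m_V(z)$ by
$O(1/(n\im z))$. By the bounded differences inequality and a union bound
over a grid,
$$
\sup_{w\in\mathcal K}\big|m_V(E_n+tw)-\E m_V(E_n+tw)\big|\le n^{-\delta/2}
$$
with probability at least $1-\exp(-cn^\delta)$. Let $\Omega'$ be the
intersection of this event with $\Omega$. Fix any realization
$V_*\in\Omega'$ and put $\varrho=\pi^{-1}\im w_{V_*}$. Then $\varrho$ is
non-random, $\varrho\asymp1$, and
$\pi^{-1}\im w_V=\varrho+O(n^{-\delta/2})$ on $\Omega'$.

Fix a smooth real function $f$ with compact support and an integer $k\ge1$.
Up to formula \eqref{comp}, constants may depend on $f$ and $k$. Put
$$
\mathcal L(B)=\tr f\big(n\varrho\,(B-E_n)\big).
$$
Since $\Prob\{|\xi-b|>x\}\ll x^{-\gamma}/n$ for $x\ge1$, we have
$\|V\|\le n^C$ outside an event of probability $o(n^{-k})$. On the rest of
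$\Omega'$, Proposition \ref{pLSY} applies to $V-E_n$. (For $1\le\eta\le10$
note that $\eta\,\im m_V(E+i\eta)$ increases in $\eta$.) The convergence is
uniform over these realizations, because it holds for every sequence of
them. We may replace $\pi^{-1}\im w_V$ by $\varrho$, since this changes a
test function by at most $o(1)$ times a fixed test function. Finally,
$|\mathcal L|^k\le Cn^k$ always. Therefore
\begin{equation}\label{gd}
\E\mathcal L(H^1)^k\to\E\Big(\sum_{x\in\Sine}f(x)\Big)^k.
\end{equation}
\smallskip

We now compare $H^1$ with $H^0$, which is distributed as $H$. Fix $u$ and a
position on or above the diagonal. Let $H'$ be the matrix $H^u$ with the
entry in this position, and its symmetric counterpart, set equal to $x$. Put
$\Psi(x)=\E\mathcal L(H')^k$. We claim that, with $R=L^C$,
\begin{equation}\label{der}
|\Psi^{(j)}(x)|\le R\quad\hbox{for all }x\in\R,\ 0\le j\le4.
\end{equation}
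Let $f^*$ be a compactly supported almost analytic extension of $f$ with
$|\overline\partial f^*(w)|\le C|\im w|^6$. By the Helffer--Sj\"ostrand
formula,
$$
\mathcal L(H')=\frac1{\pi n\varrho}\int_{\mathbf C}\overline\partial f^*(w)\,
\tr G\ d^2w,\qquad G=(H'-z)^{-1},\quad z=E_n+\frac w{n\varrho}.
$$
Let $Q$ be the largest modulus of an entry of $G$. Then $|\tr G|\le nQ$. For
$j\ge1$, the derivative $\partial_x^j\tr G$ is a sum of boundedly many
products of $j-1$ entries of $G$ and one entry of $G^2$. The entries of
$G^2$ are at most $Q/|\im z|$ in modulus, since $GG^*=\im G/\im z$. Thus
$$
n^{-1}|\partial_x^j\tr G|\le C\,Q^j/|\im w|,\qquad1\le j\le4.
$$
We always have $Q\le Cn/|\im w|$. So $\mathcal L(H')$ and its first four
derivatives are always bounded by $Cn^4$.

Let $\nu_i$ be the spectral measure of $H'$ at the $i$-th coordinate vector.
On the event in Proposition \ref{ploc}\,(iii),
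$\nu_i([\re z-\eta,\re z+\eta])\le4\Lambda\eta$ for $\ell/n\le\eta\le1$. The
Cauchy--Schwarz inequality and a dyadic decomposition give
$$
Q\le\max_i\int\frac{\nu_i(d\lambda)}{|\lambda-z|}
\le\frac{C\Lambda\ell}{|\im w|}+C\Lambda L.
$$
So on this event $\mathcal L(H')$ and its first four derivatives are bounded
by $L^C$. The complement has probability at most $e^{-cL^3}$, and
\eqref{der} follows.

Let $\zeta$ be an independent standard Gaussian variable. Taylor's formula
at the point $\mu$ and the construction of $\xi'$ give
\begin{align*}
\E\Psi(\xi')-\E\Psi(\xi)
&=p_0q_0\Big(-\frac v4\,\Psi''(\mu)+O(Rv\Delta^2)\Big)\\
&=-\frac\omega2\,\Psi''(\mu)+O(R\omega\Delta^2).
\end{align*}
Furthermore,
$$
\E\Psi(\xi'+\sqrt\omega\,\zeta)-\E\Psi(\xi')
=\frac\omega2\,\E\Psi''(\xi')+O(R\omega^2).
$$
Given that $|\xi-b|\le\Delta$, the variable $\xi'-\mu$ is centered and
bounded by $4\Delta$. On the complementary event,
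$\min\{|\xi'-\mu|,1\}\le2\Delta^{-1}\min\{(\xi-b)^2,1\}$. Hence, by
\eqref{sym},
$$
|\E\Psi''(\xi')-\Psi''(\mu)|\le CR\big(\Delta^2+(n\Delta)^{-1}\big)
\le CR\Delta^2.
$$
The terms containing $\Psi''(\mu)$ cancel, and we obtain
$$
|\E\Psi(\xi'+\sqrt\omega\,\zeta)-\E\Psi(\xi)|\le CR\,\omega\Delta^2
=CR\,n^{-2-\delta}.
$$
For a diagonal position we only need the bound
$|\E\Psi(\xi+\sqrt{2\omega}\,\zeta)-\E\Psi(\xi)|\le R\omega$. The derivative
of $\E\mathcal L(H^u)^k$ with respect to $u$ is the sum of these differences
over all positions. Consequently,
\begin{equation}\label{comp}
\big|\E\mathcal L(H^1)^k-\E\mathcal L(H)^k\big|\le CR\,(n^{-\delta}+t)\to0.
\end{equation}

By \eqref{gd} and \eqref{comp}, all moments of $\mathcal L(H)$ converge to
those of $\sum_{x\in\Sine}f(x)$. This variable has finite exponential
moments, because $\Sine$ is a Pfaffian process with a bounded kernel. So it
is determined by its moments. Since $f$ is arbitrary, the process
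$\{n\varrho\,(\lambda_j-E_n)\}$ converges in distribution to $\Sine$. The
case $k=1$, applied to smooth upper and lower approximations of indicators
of intervals, shows that $2\varrho_n(E_n)=2\varrho+o(1)$. This proves the
first assertion of the theorem.
\smallskip

Suppose finally that $M$ is regularly varying with index $-\alpha$ and that
$E_n\to0$. Put $\kappa=\alpha/2$. The function $N'$ of the ensemble $V$
satisfies $N'(s)\to s^\alpha$ and $N'(s)\le2\max\{s^2,1\}$ for every $s>0$.
We use the formula
$$
1-e^{-uy}=\int_0^\infty\min\{y/r,1\}\,u^2re^{-ur}\,dr
$$
in \eqref{phisym} and find that every limit pair has
$\phi(u)=\frac12\,\Gamma(2-\kappa)\,u^\kappa$.

By \eqref{wV}, Proposition \ref{ploc}\,(ii) and Lemma \ref{lfix}, every
limit point of $w_{V_*}$ equals $i\,\E p$, where $p>0$ is distributed as
$1/S[p]$. By \eqref{lap}, $\E e^{-u/p}=\exp(-Du^\kappa)$, where
$D=\frac12\,\Gamma(2-\kappa)\,\E p^\kappa$. Integrating against
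$u^{s-1}/\Gamma(s)$, we get
$$
\E p^s=\frac{\Gamma(1+s/\kappa)}{\Gamma(1+s)}\,D^{-s/\kappa},\qquad s>0.
$$
The choice $s=\kappa$ gives $D^2=\Gamma(2-\kappa)/(2\,\Gamma(1+\kappa))$.
The choice $s=1$ then gives \eqref{kappa}. $\square$
\medskip

\emph{Proof of Theorem \ref{t3}.} Put
$U(x)=x^{-2}\,\E(\widetilde X^2;\,|\widetilde X|\le x)$. The function $M$ is
locally Lipschitz, and $xM'(x)=-2U(x)$ almost everywhere. If
$U(x)\ge\gamma M(x)/2$ for some $\gamma>0$ and all large $x$, then
$x^\gamma M(x)$ is eventually non-increasing and \eqref{F} holds. Hence
there is a sequence $x\to\infty$ along which $U(x)/M(x)\to0$. Take
$n=\lceil1/M(x)\rceil$. Then $\tau_n\ge x$, $nM(x)\le2$ and $nU(x)\to0$.

Let $b$ be a median of $X$. By the symmetrization inequality,
$$
\Prob\{|X-b|>x/2\}\le2M(x/2)\le16/n.
$$
So, for large $n$, each of the intervals $[b-x/2,b]$ and $[b,b+x/2]$ has
probability at least $1/3$. Considering two copies of $X$ on opposite sides
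of $b$, we get
$$
\E\big((X-b)^2;\,|X-b|\le x/2\big)\le3x^2U(x)=o(x^2/n).
$$

Let $B$ be the matrix with entries $(A_{ij}-b)/\tau_n$. By Markov's
inequality, a given row of $B$ has Euclidean norm at most $\varepsilon/2$
with probability at least $(1-16/n)^n-o(1)$. For such a row, the spectral
measure of $B$ at the corresponding coordinate vector has second moment at
most $\varepsilon^2/4$. It therefore gives mass at least $3/4$ to
$[-\varepsilon,\varepsilon]$. Summing over the rows, we see that the
expected number of eigenvalues of $B$ in this interval is at least
$(\frac34e^{-16}-o(1))\,n$. The matrix $A/\tau_n-B$ has rank at most one, so
the theorem follows by interlacing. $\square$

\end{document}
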